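# Universal dynamics from a Turing instability on designed planar domains: a Cahn–Hilliard–Keller–Segel tumor model and reaction–diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behavior of a two-dimensional multi-species Cahn–Hilliard–Keller–Segel tumor model under time-independent therapy. All coefficients and nonlinearities are fixed. We assume that the nonlinearities are analytic, that the nutrient decays and is not consumed too strongly, and that a uniform state is Turing unstable. A sharp alternative then holds. If the proliferation function is affine, all motion dies out, on every domain and for every nearly uniform dose. If it is not affine, the untreated system on a suitable smooth domain reproduces any given smooth vector field, of any dimension, up to an arbitrarily small error and a change of time scale. Attractors of the reproduced field are attractors of the system. If the angiogenic signal acts on the nutrient, every one-parameter family of vector fields arises in the same sense as the response to a single dose parameter. The first of these two realization results also holds for every analytic reaction–diffusion system with a simple stationary Turing instability that satisfies two explicit nondegeneracy conditions. This covers the Brusselator, Schnakenberg and Gray–Scott systems at all Turing unstable parameters. The domains consist of chambers joined by narrow necks.

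**AMS (MOS) Subject Classification:** 35B40, 35B42, 35K57, 35Q92, 37L25.

## 1. Introduction

On a bounded domain $\Omega\subset\mathbb R^2$ we consider the system

$$\partial_t\varphi-\Delta\mu+\chi_\varphi\Delta n=-m\varphi+h(\varphi),\qquad \mu=-\Delta\varphi+F'(\varphi),\tag{1.1}$$

$$\partial_tn-\Delta n=(\chi_\varphi+c_\varphi)\varphi+c_nn+c_\sigma\sigma+c_0,\tag{1.2}$$

$$\partial_ta-\Delta a+\chi_a\operatorname{div}(a\nabla\sigma)=a-a^2+u,\tag{1.3}$$

$$\partial_t\sigma-\Delta\sigma=1-\sigma+a(\chi_a-\sigma),\tag{1.4}$$

with homogeneous Neumann conditions for all five unknowns. Here $\varphi$ is the tumor fraction, $\mu$ its chemical potential, $n$ a nutrient, $a$ the tumor-induced vasculature and $\sigma$ an angiogenic signal. The function $h$ describes proliferation, and $u\ge0$ is a therapy. The potential $F$ may be a quartic double well or

$$F_{\log}(\varphi)=\varphi\ln\varphi+(1-\varphi)\ln(1-\varphi)+c_2\varphi(1-\varphi).$$

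The model goes back to [2, 3]. Colli, Gilardi, Signori and Sprekels [5] proved strong well-posedness for it and derived optimality conditions for therapies on a finite time interval. We write (1.2) as in their variational formulation.

We ask what the tumor does in the long run when the dose is held fixed. The model is built from a free energy, so one may expect it to settle down. Convergence to equilibrium is indeed known for the Cahn–Hilliard–Oono equation, whose mass source is affine [11]. For nonlinear sources there are results on the existence of attractors [16], but they do not describe the motion on them. Simulations show droplet division [10] and limit cycles [17]. The latter paper also identifies special sources for which a hidden free energy exists.

We prove that, in the Turing unstable regime and under the assumptions (2.1)–(2.4) below, the affine case is the only one in which the system always settles down. For every other analytic $h$, however close to affine, all robust finite-dimensional dynamics occur on suitable domains. Moreover, if $c_\sigma\ne0$, the dependence of the dynamics on the dose can be prescribed. The proof gives a general criterion, which we also apply to reaction–diffusion systems.

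The realization of vector fields in parabolic equations was developed by Poláčik [22] and by Dancer and Poláčik [7], who adapt the nonlinearity to the target. Vakulenko [24] treats reaction–diffusion systems with fixed kinetics, but adapts the diffusion coefficients and adds space-dependent sources. Torres de Lizaur [23] realizes dynamics in the Euler equations by choosing a manifold of high dimension. For two diffusively coupled Brusselators, chaos was proved near special parameter values in [9]. In our results the equation, its constant coefficients and the space dimension are all given in advance, and only the planar domain is chosen. We know of no earlier realization theorem of this kind for Turing systems.

Several of our tools are classical. Domains with thin necks, and their reduction to ordinary differential equations or to graphs, appear in [18, 12, 21, 4]. Quadratic networks as normal forms of weakly coupled saddle-nodes are taken from [14]. The reduction of general fields to quadratic ones by fast variables follows the approach of [24]. The new step is to build, from the given kinetics and ordinary diffusion alone, a connection that transmits signals differently in its two directions. It plays the role of the gyrator in circuit theory, and it exists as soon as a certain commutator of Jacobian matrices does not vanish.

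Section 2 states the results. Section 3 treats the vasculature and the affine case. Section 4 reduces the realization problem to planar quadratic systems, and Section 5 realizes these on weighted graphs under four abstract conditions. The conditions are verified in Section 6. Section 7 passes from graphs to domains and completes the proofs.

## 2. Statement of the problem and results

A *domain* is a bounded connected open subset of $\mathbb R^2$ with $C^\infty$ boundary. We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and product $(\cdot,\cdot)$, and $V=H^1(\Omega)$. The mean of $v$ is $\bar v$. We denote by $A=-\Delta$ the Neumann Laplacian and set $V_1=D((1+A)^{3/4})\subset C(\overline\Omega)$. The open ball of radius $R$ about the origin of a Euclidean space is $B_R$. We abbreviate

$$\chi=\chi_\varphi,\qquad \kappa=\chi_\varphi+c_\varphi,\qquad \beta=-c_n,\qquad S(\varphi)=h(\varphi)-m\varphi .$$

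From [5] we keep the following structural assumptions:

$$\begin{aligned}&m>0,\quad \chi,\chi_a\in(0,1),\quad h\in W^{2,\infty}(\mathbb R),\\&F=F_1+F_2\ \text{ with $F_1$ convex and $F_2'$ Lipschitz continuous},\\&\text{either $D(F)=\mathbb R$ and $F(\varphi)/\varphi^2\to+\infty$ as $|\varphi|\to\infty$,}\\&\text{or $D(F)=(0,1)$, $F'(0^+)=-\infty$ and $F'(1^-)=+\infty$.}\end{aligned}\tag{2.1}$$

In addition, we assume that

$$F\text{ and }h\text{ are real analytic in }D(F),\tag{2.2}$$

$$\beta>0,\qquad \chi\kappa>-4\beta.\tag{2.3}$$

Finally, set

$$P_\varphi(\lambda)=\lambda^2+F''(\varphi)\lambda-S'(\varphi)-\frac{\chi\kappa\lambda}{\lambda+\beta}.$$

The Turing condition requires that, for some $r\in D(F)$,

$$S(r)=0,\qquad S'(r)<0,\qquad P_r(\lambda)<0\ \text{ for some }\lambda>0.\tag{2.4}$$

Thus the uniform state $\varphi=r$ is stable against uniform perturbations and unstable against some wavelengths. For example, (2.2)–(2.4) hold with $r=1/2$ if $F=F_{\log}$, $c_2>3$, $m=1$, $\beta>0$, $\kappa\ge0$ and

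$$h(\varphi)=\tfrac12+\eta\,(\varphi-\tfrac12)^2\quad\text{on }[0,1],\qquad \eta\in\mathbb R.$$

By a *solution* of (1.1)–(1.4) we mean a global one that has the regularity and the separation property of [5] on bounded time intervals, with $a$ continuous and positive on $\overline\Omega\times[0,\infty)$. The last property always holds after a shift of time, by parabolic regularity and the strong maximum principle.

All doses are independent of time. To each constant $u_0\ge0$, Proposition 3.1 assigns a number $\delta_0\in[0,u_0]$, which is independent of $\Omega$ and positive if $u_0>0$. We call $u\in L^\infty(\Omega)$ *nearly uniform* if $\|u-u_0\|_\infty\le\delta_0$ for some $u_0$. For such a dose, (1.3)–(1.4) relaxes to a steady state $(a_u,\sigma_u)$. The *tumor system at the dose $u$* is (1.1)–(1.2) with $\sigma=\sigma_u$. It defines a local semiflow for $(\varphi,n)$ in $V_1\times H$.

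**Theorem 2.1.** *Assume (2.1), (2.3), and $S(\varphi)=-m_0(\varphi-r)$ on $D(F)$ with $m_0>0$ and $r\in D(F)$. Then, on every domain and for every nearly uniform dose, each solution has $(\varphi,n)$ bounded in $V\times V$, and*

$$\int_0^\infty\Big(\|\partial_t\varphi\|_{V^*}^2+\|\partial_tn\|^2+\|a-a_u\|^2+\|\sigma-\sigma_u\|^2\Big)dt<\infty .$$

*In particular, $(\varphi,n)(t+s)-(\varphi,n)(t)\to0$ in $H\times H$ as $t\to\infty$, uniformly for bounded $s$, and every periodic solution is stationary.*

To describe the opposite behavior we need two notions. An *attractor* is a compact invariant set that is Lyapunov stable and uniformly attracts one of its neighborhoods. Let $Z$ be a $C^k$ vector field on a bounded open set $O\subset\mathbb R^d$. A system *carries* $Z$, with time factor $\varepsilon>0$, if there is a $C^k$ embedding $\iota$ of $O$ into its phase space such that

1. $\iota$ maps solutions of $x'=\varepsilon Z(x)$ to solutions of the system;
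2. $\iota$ maps attractors of $Z$ to attractors of the system.

**Theorem 2.2.** *Assume (2.1)–(2.4), and suppose that $h$ is not affine on $D(F)$. Let $d,k\ge1$ be integers and $R,\delta>0$.*

*(i) For every constant dose $u_0\ge0$ and every smooth vector field $X$ on $\mathbb R^d$, there is a domain on which the tumor system carries a field $Z$ with $\|Z-X\|_{C^k(B_R)}<\delta$.*

*(ii) Let $c_\sigma\neq0$ and $u_0>0$, and let $X:\mathbb R^d\times[0,1]\to\mathbb R^d$ be smooth. There are a domain $\Omega$, a number $\varepsilon>0$ and a profile $u_1$ with $\|u_1\|_\infty\le\min\{\delta,\delta_0\}$ that have the following property. For every $\theta\in[0,1]$, the tumor system at the dose $u_0+\theta u_1$ carries, with time factor $\varepsilon$, a field $Z_\theta$ satisfying*

$$\|Z_\theta-X(\cdot,\theta)\|_{C^k(B_R)}<\delta .$$

Next, consider the Neumann problem for

$$\partial_tU=D\Delta U+f(U),\qquad U\in\mathbb R^\ell,\tag{2.5}$$

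in the phase space $V_1^\ell$. Here $D$ is a positive diagonal matrix, $f$ is real analytic on an open convex set $\mathcal O$, and $f(U_0)=0$ for some $U_0\in\mathcal O$. We put $G=D^{-1}f$ and write $[\cdot,\cdot]$ for the matrix commutator. A vector is *cyclic* for a matrix if it lies in no proper invariant subspace.

**Theorem 2.3.** *Assume the following.*

* *(R1) The eigenvalues of $f'(U_0)$ have negative real parts. The matrix $G'(U_0)$ has an algebraically simple eigenvalue $\lambda_0>0$, with right and left eigenvectors $v_0$ and $p_0$. Zero is an algebraically simple eigenvalue of $f'(U_0)-\lambda_0D$, and the other eigenvalues of this matrix have negative real parts.*
* *(R2) The vector $G''(U_0)(v_0,v_0)$ is cyclic for $G'(U_0)$.*
* *(R3) We have $p_0\cdot[G'(U),G'(\tilde U)]v_0\ne0$ for some $U,\tilde U\in\mathcal O$.*

*Then, for every smooth vector field $X$ on any $\mathbb R^d$ and all $k\ge1$ and $R,\delta>0$, there is a domain on which (2.5) carries a field $Z$ with $\|Z-X\|_{C^k(B_R)}<\delta$.*

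For $\ell=2$, condition (R1) follows from the usual Turing instability. In that case (R3) fails exactly when $\Sigma G$ is a gradient for some constant symmetric matrix $\Sigma\neq0$. Both facts are shown in Section 6.

**Corollary 2.4.** *(i) Assume (2.1)–(2.4) and fix a constant dose. System (1.1)–(1.4) has a nonstationary periodic solution on some domain if and only if $h$ is not affine on $D(F)$. In that case there are domains on which the tumor system has arbitrarily many stable limit cycles, and domains on which it has an attractor of positive topological entropy.*

*(ii) Let $\ell=2$, and suppose that $f_1-U_1^2U_2$ is affine and $f_1+f_2=k_0-k_1U_1-k_2U_2$ with $k_1\ge0$. If a positive zero of $f$ is Turing unstable, then the conclusion of Theorem 2.3 holds. This covers the Brusselator, Schnakenberg and Gray–Scott systems.*

**Remark 2.5.** If $\kappa=0$ and the dose is constant, then $n$ is constant on every compact invariant set. The attractors in Corollary 2.4(i) are then attractors of the single equation $\partial_t\varphi=\Delta(-\Delta\varphi+F'(\varphi))+S(\varphi)$.

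**Remark 2.6.** Our domains are small, multiply connected and have very narrow necks. The realized motion is slow and has small amplitude, and its attractors are local. We make no realization claim for convex domains.

We shall use the total stability of attractors. If a forcing term is uniformly small and tends to zero as $t\to\infty$, then solutions starting near an attractor stay near it and converge to it. This follows by iterating continuous dependence over time intervals of a fixed length. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. The vasculature and the affine case

For $u_0\ge0$, let $a_*\ge1$ solve $a_*^2-a_*=u_0$, and put

$$s_*=\frac{1-\chi_a}{1+a_*},\qquad\sigma_*=\chi_a+s_*,\qquad \gamma=2a_*-1,$$

$$Q(\lambda)=(\lambda+\gamma)(\lambda+1+a_*)+\chi_aa_*s_*\lambda .$$

**Proposition 3.1.** *There are $\delta_0\in[0,u_0]$, positive if $u_0>0$, and $C>0$, both independent of $\Omega$, with the following property. If $\delta:=\|u-u_0\|_\infty\le\delta_0$, then (1.3)–(1.4) has a steady state $(a_u,\sigma_u)$ within distance $C\delta$ of $(a_*,\sigma_*)$ in $L^\infty$, and*

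$$\|\sigma_u-\sigma_*+s_*Q(A)^{-1}(u-u_0)\|\le C\delta^2|\Omega|^{1/2}.\tag{3.1}$$

*Along every solution, the functional*

$$\mathcal H=\int_\Omega a_u\Big(\frac a{a_u}-1-\ln\frac a{a_u}\Big)+\frac{a_*}2\|\sigma-\sigma_u\|^2$$

*satisfies*

$$\mathcal H'\le-\tfrac12\|a-a_u\|^2-\tfrac12\|\sigma-\sigma_u\|^2,\tag{3.2}$$

*and $\|\sigma(t)-\sigma_u\|\to0$ as $t\to\infty$.*

*Proof.* **Existence.** Write $\sigma=\sigma_*+s$ and $a=(a_*+\zeta)e^{\chi_as}$. The stationary problem becomes

$$-\operatorname{div}(e^{\chi_as}\nabla\zeta)+\gamma\zeta=u-u_0-\gamma\chi_aa_*s+R_1,$$

$$-\Delta s+(1+a_*+\chi_aa_*s_*)s=-s_*\zeta+R_2,$$

where $R_1,R_2$ are smooth functions of $(\zeta,s)$ that vanish to second order at zero. Freeze the coefficient $e^{\chi_as}$ and the right-hand sides at continuous functions with $|\zeta|\le2\delta$ and $|s|\le\delta/(2a_*)$. By the maximum principle, the solutions of the two linear problems are bounded by

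$$\tfrac32\delta+C\delta^2\qquad\text{and}\qquad \frac{(1-\chi_a)\delta}{2a_*}+C\delta^2,$$

respectively. For small $\delta$, elliptic Hölder estimates and Schauder's theorem give a fixed point. It belongs to $W^{2,p}$ for all finite $p$, and $\|\nabla s\|\le C\delta|\Omega|^{1/2}$.

With $\alpha=a_u-a_*$, the stationary equations also read

$$(A+\gamma)\alpha-\chi_aa_*As=u-u_0-\alpha^2-\chi_a\operatorname{div}(\alpha\nabla s),\qquad (A+1+a_*)s+s_*\alpha=-\alpha s.$$

Eliminating the terms linear in $\alpha$, we find

$$Q(A)s+s_*(u-u_0)=s_*\alpha^2+s_*\chi_a\operatorname{div}(\alpha\nabla s)-(A+\gamma)(\alpha s).$$

Since $Q(\lambda)\ge(1+\lambda)^2$, this yields (3.1).

**Relaxation.** We use a relative entropy computation in the spirit of [19]. Put $\rho=a/a_u$, $\varsigma=\sigma-\sigma_u$ and $b=a_u-a_u^2+u$. The stationary flux $J=\nabla a_u-\chi_aa_u\nabla\sigma_u$ satisfies $\operatorname{div}J=-b$, and

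$$\nabla a-\chi_aa\nabla\sigma=a_u\nabla\rho+\rho J-\chi_aa_u\rho\nabla\varsigma .$$

Test (1.3) by $1-1/\rho$. The derivative of the first term of $\mathcal H$ then equals

$$-\int_\Omega a_u|\nabla\ln\rho|^2+\chi_a\int_\Omega a_u\nabla\ln\rho\cdot\nabla\varsigma-\|a-a_u\|^2-\int_\Omega a_u(a_u-1)\frac{(\rho-1)^2}{\rho}+\int_\Omega b\Big(1-\frac1\rho-\ln\rho\Big).$$

Decrease $\delta_0$ so that

$$|b|\le a_u(a_u-1),\qquad a_u\le2a_*,\qquad |\sigma_u-\chi_a|\le\frac1{1+a_*}.$$

These inequalities hold for $\delta=0$, and they are then strict if $u_0>0$. Since $|1-1/\rho-\ln\rho|\le(\rho-1)^2/\rho$, the derivative above is at most $\frac{a_*}2\|\nabla\varsigma\|^2-\|a-a_u\|^2$.

Furthermore,

$$\partial_t\varsigma-\Delta\varsigma+(1+a)\varsigma=-(\sigma_u-\chi_a)(a-a_u).$$

Testing by $a_*\varsigma$ and adding gives (3.2). The same equation implies $(\|\varsigma\|^2)'\le-\|\varsigma\|^2+\|a-a_u\|^2$. The last term is integrable in time, so $\|\varsigma(t)\|\to0$. ∎

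By (3.2) and total stability, every attractor of the tumor system also attracts the component $(\varphi,n)$ of nearby solutions of the full system, provided $(a,\sigma)$ starts uniformly close to $(a_u,\sigma_u)$.

**Proof of Theorem 2.1.** We have $\bar\varphi(t)-r=(\bar\varphi(0)-r)e^{-m_0t}$, so $\bar\varphi$ stays in a compact subset of $D(F)$. For $v$ of zero mean, set $\|v\|_*^2=(A^{-1}v,v)$. Let $\mathcal R=(A+\beta)^{-1}$ and

$$w=\mu-\chi n,\qquad\psi=\partial_t(\varphi-\bar\varphi),\qquad z=n-\mathcal R(\kappa\varphi+c_\sigma\sigma_u+c_0).$$

Equations (1.1) and (1.2) give

$$w-\bar w=-A^{-1}\big(\psi+m_0(\varphi-\bar\varphi)\big),\qquad\partial_tn=-(A+\beta)z+c_\sigma(\sigma-\sigma_u).\tag{3.3}$$

Choose $\Theta>0$ with $(\chi-\Theta\kappa)^2<16\beta\Theta$. By (2.3), $\Theta=\chi/|\kappa|$ works if $\kappa\ne0$, and any large $\Theta$ works if $\kappa=0$. In analogy with the known functionals for the FitzHugh–Nagumo system, define

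$$\begin{aligned}\mathcal L={}&C_0+\tfrac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)+\tfrac{m_0}2\|\varphi-\bar\varphi\|_*^2\\&-\tfrac{\chi\kappa}2(\mathcal R\varphi,\varphi)-\chi\big(\mathcal R(c_\sigma\sigma_u+c_0),\varphi\big)+\tfrac\Theta2\big((A+\beta)z,z\big).\end{aligned}$$

For large $C_0$, assumption (2.1) gives $\mathcal L\ge c(1+\|\varphi\|_V^2+\|z\|_V^2)$. From (3.3) we obtain

$$\mathcal L'=-\|\psi\|_*^2-\Theta\|(A+\beta)z\|^2+(\chi-\Theta\kappa)(z,\partial_t\varphi)+\Theta c_\sigma\big((A+\beta)z,\sigma-\sigma_u\big)+|\Omega|\,\bar w\,\bar\varphi'.$$

Since $2\sqrt\beta\,|(z,\psi)|\le\|(A+\beta)z\|\,\|\psi\|_*$, our choice of $\Theta$ allows us to absorb $(\chi-\Theta\kappa)(z,\psi)$ with a margin.

To bound $\bar w$, we use the inequality $F_1'(\varphi)(\varphi-\bar\varphi)\ge c|F_1'(\varphi)|-C$, valid for $\bar\varphi$ in a compact subset of $D(F)$ (see [20] and [5, Section 3]). Testing the equation for $\mu$ by $1$ and by $\varphi-\bar\varphi$, and using (3.3), we get

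$$|\bar w|\le C\big(\mathcal L+\mathcal L^{1/2}\|\psi\|_*\big).$$

Therefore

$$\mathcal L'+c\|\psi\|_*^2+c\|(A+\beta)z\|^2\le Ce^{-m_0t}\mathcal L+C\|\sigma-\sigma_u\|^2 .$$

Gronwall's lemma, (3.2) and (3.3) give the asserted bounds. The remaining statements follow by interpolation between $V^*$ and $V$. ∎

## 4. An auxiliary result

We first record the classical invariant manifold theorem for a strong contraction [13, Chapter 6], in the uniform form that we need.

**Lemma 4.1.** *Let $O\Subset O'\subset\mathbb R^\nu$ be bounded open sets, and let $k\ge1$ and $K,\rho,\delta>0$. There is $\vartheta>0$ with the following property. Let $\mathcal Y\hookrightarrow\mathcal Z$ be Hilbert spaces. Let $-B$ generate an analytic semigroup on both, such that for some $\omega\ge1/\vartheta$*

$$\|e^{-tB}\|_{\mathcal Y\to\mathcal Y}\le Ke^{-\omega t},\qquad\int_0^\infty e^{\omega t}\|e^{-tB}\|_{\mathcal Z\to\mathcal Y}\,dt\le\vartheta .$$

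*Let $\mathsf f$ and $\mathsf g$ map $O'\times\{\|y\|_{\mathcal Y}<\rho\}$ into $\mathbb R^\nu$ and $\mathcal Z$, with $C^{k+1}$ norms at most $K$. Then the system*

$$x'=\mathsf f(x,y),\qquad y'=-By+\mathsf g(x,y)\tag{4.1}$$

*carries, with time factor $1$, a field on $O$ that is $\delta$-close to $\mathsf f(\cdot,0)$ in $C^k(O)$.*

*Proof.* Cut off $\mathsf f$ and $\mathsf g$ outside a neighborhood of $\overline O\times\{0\}$. Given $\Psi:\mathbb R^\nu\to\mathcal Y$ with $\|\Psi\|_{C^{k,1}}\le1$, let $x(t,\xi)$ be the flow of $\mathsf f(x,\Psi(x))$, and set

$$(\mathcal T\Psi)(\xi)=\int_0^\infty e^{-tB}\mathsf g\big(x(-t,\xi),\Psi(x(-t,\xi))\big)\,dt.$$

The derivatives of the flow up to order $k$, and their Lipschitz constants, are bounded by $Ce^{C|t|}$. So is the Lipschitz constant of the flow with respect to $\Psi$ in the supremum norm. Here $C$ depends only on $O,O',k,K,\rho$. Thus, for small $\vartheta$, we have $\|\mathcal T\Psi\|_{C^{k,1}}\le C\vartheta$, and $\mathcal T$ is a contraction in the supremum norm. The unit ball of $C^{k,1}$ is closed in that norm, so $\mathcal T$ has a fixed point $\Psi$. Its graph is invariant, and $\mathsf f(x,\Psi(x))$ is $C\vartheta$-close to $\mathsf f(x,0)$ in $C^k$.

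Along any solution, $v=y-\Psi(x)$ satisfies

$$v'+Bv=\mathsf g(x,y)-\mathsf g(x,\Psi(x))-\Psi'(x)\big(\mathsf f(x,y)-\mathsf f(x,\Psi(x))\big).$$

Duhamel's formula gives $\|v(t)\|_{\mathcal Y}\le2Ke^{-\omega t/2}\|v(0)\|_{\mathcal Y}$ for small $\vartheta$. Hence $x$ solves the reduced equation up to an exponentially decaying forcing. By total stability, the graph map sends attractors to attractors. ∎

For $x\in\mathbb R^\nu$, let $x^2$ denote the vector $(x_i^2)$. Let $\mathcal Q$ be the class of families

$$Y(x,\theta)=b+\theta\hat b+Mx+x^2,\qquad\theta\in[0,1],\tag{4.2}$$

in any dimension, for which the graph with edges $\{i,j\}$, where $i\neq j$ and $M_{ij}\ne0$, is planar.

For a smooth family $X$ and a class $\mathcal C$ of families, we write $X\prec\mathcal C$ if the following holds. Given $R,k,\delta$, there are $Y\in\mathcal C$ and $R',k',\delta'$ such that, for each $\theta$, every field that is $\delta'$-close to $Y(\cdot,\theta)$ in $C^{k'}(B_{R'})$ carries, with time factor $1$, a field that is $\delta$-close to $X(\cdot,\theta)$ in $C^k(B_R)$. This relation is transitive: if $X\prec\mathcal C$ and $Y\prec\mathcal C'$ for all $Y\in\mathcal C$, then $X\prec\mathcal C'$.

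**Proposition 4.2.** *Every smooth family satisfies $X\prec\mathcal Q$. If $X$ does not depend on $\theta$, families with $\hat b=0$ suffice.*

*Proof.* Suppose that, after a change of variables, a system with a large parameter $L$ has the form (4.1) with $B=LB_0$. Suppose also that the spectrum of $B_0$ lies in the open right half-plane and that $\mathsf f,\mathsf g$ do not depend on $L$. By Lemma 4.1, $\mathsf f(\cdot,0)$ is then in the relation $\prec$ to the class of these systems, since small perturbations can be included in $\mathsf f$ and $\mathsf g$. We use this observation in each step.

**First step.** By approximation, we may assume that $X$ is a polynomial in $(x,\theta)$. If $\theta$ occurs, replace it by a new variable $y$ with $y'=L(\theta-y)$, and use $y-\theta$ as the fast variable.

If a monomial has degree at least three, replace one of its factors $x_ix_j$ by a new variable $y$ with $y'=L(x_ix_j-y)$, and use $y-x_ix_j$ as the fast variable. This lowers the sum of $(\deg-2)^+$ over all monomials. By induction, it suffices to treat

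$$x'=b+\theta\hat b+Mx+q(x),$$

where $q$ is homogeneous quadratic.

**Second step.** Let $Jx$ be the vector of all the linear forms $\pm x_i$ and $\pm(x_i+x_j)$, $i<j$. The components of $Jx+(Jx)^2$ span all linear and quadratic forms. Hence there is a matrix $\Pi$ with $\Pi J=I$ and $\Pi(Jx)^2=q(x)$. Consider

$$z'=J(b+\theta\hat b+M\Pi z)-L(I-J\Pi)z+z^2 .$$

In the variables $x=\Pi z$ and $y=z-Jx\in\ker\Pi$, it reads

$$x'=b+\theta\hat b+Mx+\Pi(Jx+y)^2,\qquad y'=-Ly+(I-J\Pi)(Jx+y)^2 .$$

So it suffices to treat (4.2) with an arbitrary matrix $M$.

**Third step.** Write $M=M_p\cdots M_1$ with $p\ge2$, where each factor is diagonal or differs from the identity in one entry next to the diagonal. This is possible because matrices of the second kind generate $SL_\nu(\mathbb R)$. With $y^0=x$, consider

$$x'=b+\theta\hat b+y^p+x^2,\qquad (y^j)'=L(M_jy^{j-1}-y^j)+(y^j)^2,\quad1\le j\le p.$$

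In the fast variables $y^j-M_j\cdots M_1x$, the matrix $B_0$ is unipotent, and the limit field is (4.2).

To see that this system is in $\mathcal Q$, place $y_i^j$ at radius $i$ and angle $2\pi j/(p+1)$. The edges run along concentric circles, apart from at most one edge in each sector, which joins two adjacent circles. The graph is therefore planar. ∎

## 5. Universal networks

Both of our systems can be written as

$$E\,\partial_tU+AU+N(U)=g\,e_\ell,\tag{5.1}$$

where $e_\ell$ is the last basis vector of $\mathbb R^\ell$. For (2.5), take $E=D^{-1}$, $N=-G$ and $g=0$. For the tumor system, take $U=(\varphi,w,n)$ with $w=\mu-\chi n$, $\mathcal O=D(F)\times\mathbb R^2$, and

$$EU=(0,\varphi,n),\qquad g=c_\sigma(\sigma_u-\sigma_*),$$

$$N(U)=\big(F'(\varphi)-w-\chi n,\ -S(\varphi),\ \beta n-\kappa\varphi-c_\sigma\sigma_*-c_0\big).$$

In this case $U_0$ is the zero of $N$ with $\varphi=r$. The *state* is always $EU$. In the tumor case, the first equation in (5.1) expresses $w$ in terms of the state. We set $N_0=N'(U_0)$.

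A *network* is a finite connected graph with masses $\mathsf m_i>0$ at the vertices and conductances $\mathsf c_{ij}=\mathsf c_{ji}>0$ on the edges. Its Laplacian is

$$(\mathsf A\xi)_i=\frac1{\mathsf m_i}\sum_j\mathsf c_{ij}(\xi_i-\xi_j).$$

Replacing $A$ by $\mathsf A$ in (5.1) gives an ordinary differential equation for the state, which depends analytically on the entries of $\mathsf A$. An equilibrium is *stable* if the spectrum of the linearization lies in the open left half-plane. We often let ratios of masses tend to zero. Then $\mathsf A$ becomes block triangular, because light vertices no longer act on heavy ones. Stable equilibria of the limit persist by the implicit function theorem.

Consider a vertex of unit mass with value $U$, joined to frozen neighbors by edges of total conductance $\lambda$. Its eigenvalues are the roots $\zeta$ of

$$\det\big(\zeta E+\lambda+N'(U)\big).\tag{5.2}$$

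We call the pair $(\lambda,U)$ *stable* if all these roots have negative real parts. In this section we assume the following.

* **(A1)** For some $\lambda_0>0$, the polynomial (5.2) at $(\lambda_0,U_0)$ has the simple root $0$, and its other roots have negative real parts. The right and left null vectors $v_0,p_0$ of $\lambda_0+N_0$, normalized by $p_0\cdot Ev_0=1$, satisfy $p_0\cdot v_0\ne0$. The pair $(\lambda,U_0)$ is stable for $\lambda=0$ and for some $\lambda>\lambda_0$.
* **(A2)** $U_0$ is an isolated zero of $\lambda_0(U-U_0)+N(U)$.
* **(A3)** There is a stable pair $(\lambda_1,U_1)$ with $\lambda_1>0$ and $\lambda_1(U_1-U_0)+N(U_1)=0$. The smallest $N_0$-invariant subspace $\mathcal W$ containing $U_1-U_0$ contains $v_0$, and $N$ maps $\mathcal O_1:=\mathcal O\cap(U_0+\mathcal W)$ into $\mathcal W$.
* **(A4)** We have $p_0\cdot[N'(U),N'(\tilde U)]v_0\ne0$ for some $U,\tilde U\in\mathcal O_1$.

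A *cell* is a tree network with one or two additional leaves, called *terminals*, at which the values $U^{(j)}$ are prescribed. We require a stable equilibrium when all terminals have the value $U_0$. This equilibrium persists for nearby terminal values. The stationary *current* into terminal $j$ is

$$I_j=\mathsf c\,\big(U_{\rm neighbor}-U^{(j)}\big),$$

where $\mathsf c$ is the conductance of the edge at that terminal.

Given a triple $(U,v,p)$ near $(U_0,v_0,p_0)$, give all terminals the value $U$. The *bias* at terminal $j$ is $p\cdot I_j$. The *transfer coefficients* of a cell with two terminals are

$$T_{12}=p\cdot\frac{\partial I_1}{\partial U^{(2)}}v,\qquad T_{21}=p\cdot\frac{\partial I_2}{\partial U^{(1)}}v .$$

To *attach a cell with weight $\omega>0$* means to multiply its masses and conductances by $\omega$ and to identify its terminals with given vertices. This leaves the equations inside the cell unchanged and multiplies its currents by $\omega$.

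**Lemma 5.1.** *There are two cells with one terminal whose biases have opposite signs. There are four cells with two terminals whose vectors $(T_{12},T_{21})$ contain the origin in the interior of their convex hull. The same six cells work for all triples sufficiently close to $(U_0,v_0,p_0)$.*

*Proof.* By continuity, it suffices to consider the triple $(U_0,v_0,p_0)$. Let $\mathcal I$ be the open set of all $\lambda>0$ for which $(\lambda,U_0)$ is stable. By (A1), it has points on both sides of $\lambda_0$. Moreover, $p_0\cdot(U_1-U_0)\neq0$. Otherwise $\mathcal W$ would lie in the invariant subspace $p_0^\perp$, which does not contain $v_0$.

**Reservoirs.** For $\lambda\in\mathcal I$, take a path with masses $1,\eta,\eta^2$ and conductances $\eta\lambda,\eta^2\lambda_1$. At $\eta=0$ the system is triangular, and $(U_0,U_0,U_1)$ is a stable equilibrium. It persists for small $\eta>0$. Its values remain in $\mathcal O_1$, since by (A3) the implicit function theorem also applies within $U_0+\mathcal W$. The middle vertex has the value

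$$U_0+\eta\lambda_1(\lambda+N_0)^{-1}(U_1-U_0)+O(\eta^2).\tag{5.3}$$

We call this path a *reservoir* with the value (5.3). Edges to a reservoir always end at its middle vertex.

**Cells with one terminal.** Join a reservoir to a terminal by an edge of sufficiently small conductance. By (5.3), the bias has the sign of $p_0\cdot(U_1-U_0)/(\lambda-\lambda_0)$. Both signs occur.

**Symmetric cells.** Join one vertex of unit mass and value $U_0$ to two terminals, by conductances $\lambda/2$ with $\lambda\in\mathcal I$. Then

$$T_{12}=T_{21}=\frac{\lambda^2}4\,\frac{p_0\cdot v_0}{\lambda-\lambda_0},$$

and again both signs occur. It remains to find a cell with $T_{12}\ne T_{21}$. That cell and its mirror image complete the required four.

**An asymmetric cell.** The vectors $(\lambda+N_0)^{-1}(U_1-U_0)$, $\lambda\in\mathcal I$, span $\mathcal W$. Indeed, a functional that annihilates them also annihilates every $N_0^j(U_1-U_0)$, by rationality and expansion at $\lambda=\infty$. Hence we can fix reservoirs with values $R_1,\dots,R_q$ such that the vectors $R_j-U_0$ form a basis of $\mathcal W$.

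For $(\lambda,U)\in\mathbb R\times\mathcal O_1$, define $\mathsf c_0,\dots,\mathsf c_q$ by

$$\lambda(U-U_0)+N(U)=\sum_{j=1}^q\mathsf c_j(R_j-U_0),\qquad\sum_{j=0}^q\mathsf c_j=\lambda .$$

Let $\mathcal G$ be the set of stable pairs for which all $\mathsf c_j$ are positive. For such a pair, $U$ is a stable equilibrium of a unit mass joined to the frozen values $U_0,R_1,\dots,R_q$ by these conductances. The set $\mathcal G$ is open in $\mathbb R\times\mathcal O_1$. It is nonempty because, for $\lambda\in\mathcal I$, the map $U\mapsto(\mathsf c_1,\dots,\mathsf c_q)$ is a local diffeomorphism that sends $U_0$ to $0$.

For two pairs $(\lambda,U)$ and $(\tilde\lambda,\tilde U)$, put $K=(\lambda+N'(U))^{-1}$ and $\tilde K=(\tilde\lambda+N'(\tilde U))^{-1}$. After multiplication by the two determinants, $p_0\cdot[K,\tilde K]v_0$ is analytic on the connected set $(\mathbb R\times\mathcal O_1)^2$. It does not vanish identically, by (A4) and

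$$\lambda^2\tilde\lambda^2[K,\tilde K]\to[N'(U),N'(\tilde U)]\qquad\text{as }\lambda,\tilde\lambda\to\infty .$$

So we can choose both pairs in $\mathcal G$ with $p_0\cdot[K,\tilde K]v_0\ne0$.

Take two vertices of unit mass. Join the first to terminal 1 by $\mathsf c_0$, and to copies of the reservoirs by $\mathsf c_1,\dots,\mathsf c_q$. Join the second to terminal 2 and to further copies in the same way, using the $\tilde{\mathsf c}_j$. Join the two vertices by a conductance $\eta'$. Finally, multiply all masses and conductances inside the reservoirs by $1/\alpha$.

For $\alpha=\eta'=0$, this tree has a stable equilibrium. For $\alpha=0$ the reservoirs are frozen, and the linearized stationary equations give

$$T_{12}=\eta'\mathsf c_0\tilde{\mathsf c}_0\,p_0\cdot K\tilde Kv_0+O(\eta'^2),\qquad T_{21}=\eta'\mathsf c_0\tilde{\mathsf c}_0\,p_0\cdot\tilde KKv_0+O(\eta'^2).$$

Choosing first $\eta'>0$ and then $\alpha>0$ small, we obtain $T_{12}\ne T_{21}$. ∎

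We write the unforced equations of a network as $\mathbf E\mathbf U'+\mathbf F(\mathbf U)=0$, where $\mathbf U$ collects the values at all vertices.

**Lemma 5.2.** *There is a tree network with a distinguished vertex of unit mass, called the port, and an equilibrium with the following properties.*

* *Zero is a simple eigenvalue of the linearization, and the other eigenvalues have negative real parts.*
* *The right and left null vectors $\mathbf v,\mathbf p$ of $\mathbf F'$, with $\mathbf p\cdot\mathbf E\mathbf v=1$, satisfy $q_0:=-\frac12\mathbf p\cdot\mathbf F''(\mathbf v,\mathbf v)\ne0$.*
* *The port components $(U,v,p)$ of the equilibrium and of these vectors are as close to $(U_0,v_0,p_0)$ as we wish.*

*Proof.* Join the port to a vertex of mass $1/\alpha$ by a conductance $\lambda$. Attach to the port, with weight $\omega$, a cell with one terminal and bias $b_0\ne0$. The equations are analytic in $(\lambda,\omega,\alpha)$ near $(\lambda_0,0,0)$. At that point they are triangular, and they have an equilibrium in which the port and the heavy vertex have the value $U_0$. By (A1), this equilibrium has the stated spectrum, and its port data are $(U_0,v_0,p_0)$.

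Apply the Lyapunov–Schmidt reduction with the coordinate $\xi=p_0\cdot E(U_{\rm port}-U_0)$. That is, solve all stationary equations up to a residual $\Phi(\xi,\lambda,\omega,\alpha)\,Ev_0$ at the port. The function $\Phi$ is analytic, $\Phi(0,\lambda,0,0)=0$, and at the base point

$$\Phi_\xi=0,\qquad\Phi_{\xi\lambda}=p_0\cdot v_0,\qquad\Phi_\omega=-b_0 .$$

By (A2), $\tau(\xi):=\Phi(\xi,\lambda_0,0,0)$ does not vanish identically. Thus $\tau(\xi)=\tau_j\xi^j+O(\xi^{j+1})$ with $j\ge2$ and $\tau_j\ne0$. The function $\tau$ does not depend on the cell, so we may choose the cell such that $b_0\tau_j<0$.

The Jacobian of $(\Phi,\Phi_\xi)$ with respect to $(\lambda,\omega)$ is invertible. Hence the equations $\Phi=\Phi_\xi=0$ determine $(\lambda,\omega)$ as a function of $(\xi,\alpha)$. At $\alpha=0$ we have $|\lambda-\lambda_0|+|\omega|=O(\xi^{j-1})$, and the two equations read

$$\tau(\xi)+\big(p_0\cdot v_0+o(1)\big)(\lambda-\lambda_0)\xi=\big(b_0+o(1)\big)\omega,$$

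$$\tau'(\xi)+\big(p_0\cdot v_0+o(1)\big)(\lambda-\lambda_0)=O(\omega).$$

The first gives $\omega=O(\xi^j)$. Combining the two, we obtain

$$b_0\,\omega=-(j-1)\tau_j\xi^j(1+o(1)).$$

Moreover, $\Phi_{\xi\xi}=j(j-1)\tau_j\xi^{j-2}+O(\xi^{j-1})$. For small $\xi>0$ we therefore have $\omega>0$ and $\Phi_{\xi\xi}\neq0$, and both persist for small $\alpha>0$.

Since $\Phi=\Phi_\xi=0$, we have an equilibrium with a zero eigenvalue. Differentiating the reduction twice in $\xi$ shows that $q_0$ is a nonzero multiple of $\Phi_{\xi\xi}$. The other assertions follow by continuity. ∎

We call this network a *unit*. We fix one for which Lemma 5.1 applies to its port data. In the tumor case we also require $p\cdot e_3\ne0$. This is possible because $p_0\cdot e_3\ne0$, as we shall see in Section 6.

**Proposition 5.3.** *Let $Y\in\mathcal Q$, with $\hat b=0$ in the case (2.5), and let $R,k,\delta$ be given. For small $\varepsilon>0$ there are networks on a fixed planar graph such that $\mathsf A$ and the total mass stay bounded, and all masses are at least $c\varepsilon$. There is also a fixed vector $\hat g$, zero if $\hat b=0$, such that the following holds.*

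*For each small $\varepsilon$ there are $\delta_\varepsilon>0$ and a bounded open set $O_\varepsilon$, whose closure consists of admissible states. Suppose that $\theta\in[0,1]$ and*

$$\max_i|g_i-\varepsilon^2\theta\hat g_i|\le\varepsilon^3 .\tag{5.4}$$

*Then every field that is $\delta_\varepsilon$-close in $C^{k+1}(O_\varepsilon)$ to the network field with forcing $g$ carries, with time factor $\varepsilon$, a field that is $\delta$-close to $Y(\cdot,\theta)$ in $C^k(B_R)$.*

*Proof.* **Construction.** Enlarge the graph of $M$ to a connected planar graph, and place a copy of the unit at each of its $\nu$ vertices.

For each edge $\{i,j\}$, attach the four cells with two terminals in parallel between the ports $i$ and $j$, with weights $\varepsilon\omega_1,\dots,\varepsilon\omega_4$. By Lemma 5.1, we can choose $\omega_1,\dots,\omega_4>0$ such that the corresponding combination of the transfer vectors is $(M_{ij},M_{ji})$.

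At each port $i$, attach the two cells with one terminal, with weights $\varepsilon\omega_i^\pm+\varepsilon^2\tilde\omega_i^\pm$. Choose $\omega_i^\pm>0$ such that the total bias of order $\varepsilon$ at this port vanishes. The real numbers $\tilde\omega_i^\pm$ remain free, and so does the vector $\hat g$, which we take to be supported on the ports.

The resulting graph is planar. Its Laplacian is $\mathsf A_0+\varepsilon\mathsf A_1+\varepsilon^2\mathsf A_2$, where $\mathsf A_1$ and $\mathsf A_2$ have nonzero rows only at the ports. The equations are

$$\mathbf E\mathbf U'+\mathbf F(\mathbf U)+\varepsilon\mathsf A_1\mathbf U+\varepsilon^2\mathsf A_2\mathbf U=g\,e_\ell,\tag{5.5}$$

where $\mathbf F$ corresponds to $\mathsf A_0$.

**The limit $\varepsilon=0$.** In this limit the units evolve independently and drive the cells. There is an equilibrium $\mathbf U_*$ at which zero is a semisimple eigenvalue of multiplicity $\nu$, and all other eigenvalues have negative real parts. The left null vector $\mathbf p_i$ is supported on unit $i$. The right null vector $\mathbf v_j$ consists of $\mathbf v$ on unit $j$, together with the linearized stationary response of the adjacent cells. By our choice of weights,

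$$\mathbf p_i\cdot\mathsf A_1\mathbf U_*=0,\qquad-\mathbf p_i\cdot\mathsf A_1\mathbf v_j=M_{ij}\quad(i\ne j).\tag{5.6}$$

The first identity allows us to solve $\mathbf F'(\mathbf U_*)\mathbf W_0=-\mathsf A_1\mathbf U_*$.

**Rescaling.** Put $\mathbf W(x)=\mathbf W_0+\sum_jx_j\mathbf v_j$, and write the state as

$$\mathbf E\mathbf U=\mathbf E\big(\mathbf U_*+\varepsilon\mathbf W(x)\big)+\varepsilon y,$$

with $y$ in the stable subspace of the limit system. The vector $\mathbf U_*+\varepsilon\mathbf W(x)$ solves the stationary equations up to $O(\varepsilon^2)$. In the time variable $\varepsilon t$, system (5.5) therefore takes the form (4.1) with $B=B_0/\varepsilon$, where $-B_0$ is the stable part of the linearization. The functions $\mathsf f$ and $\mathsf g$ are bounded in $C^{k+1}$ on bounded sets, uniformly for small $\varepsilon$.

Multiply (5.5) by $\mathbf p_i$, and use (5.4) and (5.6). In $C^k$ on bounded sets, we obtain

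$$\mathsf f_i(x,0)=-\mathbf p_i\cdot\Big(\tfrac12\mathbf F''(\mathbf U_*)\big(\mathbf W(x),\mathbf W(x)\big)+\mathsf A_1\mathbf W(x)+\mathsf A_2\mathbf U_*\Big)+\theta\hat g_i\,p\cdot e_\ell+O(\varepsilon).$$

The quadratic term involves only unit $i$. Hence the right-hand side equals

$$q_0x_i^2+\tilde M_ix_i+\sum_{j\ne i}M_{ij}x_j+\tilde b_i+\theta\hat g_i\,p\cdot e_\ell+O(\varepsilon).$$

The numbers $\tilde M_i$ do not depend on $\tilde\omega_i^\pm$, while $\tilde b_i$ can be given any value through $\tilde\omega_i^\pm$. The substitution $q_0x_i+(\tilde M_i-M_{ii})/2\mapsto x_i$ produces the quadratic and linear parts of $Y$. We then choose $\tilde\omega_i^\pm$ and $\hat g$ to match $b$ and $\hat b$.

Lemma 4.1 now applies for small $\varepsilon$. For fixed $\varepsilon$, it also applies to all sufficiently small $C^{k+1}$ perturbations of the network field. ∎

## 6. Verification of the abstract conditions

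**Lemma 6.1.** *Under the assumptions of Theorem 2.2, the tumor system satisfies (A1)–(A4), and $p_0\cdot e_3\neq0$.*

*Proof.* **Condition (A1).** The polynomial (5.2) equals

$$\zeta^2+\Big(P_\varphi(\lambda)+\frac{(\lambda+\beta)^2+\chi\kappa\lambda}{\lambda+\beta}\Big)\zeta+(\lambda+\beta)P_\varphi(\lambda).$$

By (2.3), the fraction is positive for $\lambda\ge0$. So $(\lambda,U)$ is stable if and only if $P_\varphi(\lambda)>0$.

By (2.4), the monic cubic $\det(\lambda+N_0)=(\lambda+\beta)P_r(\lambda)$ is positive at $0$ and negative at some positive point. It therefore has three simple roots $\lambda_\circ<0<\lambda_-<\lambda_+$. Thus (A1) holds with $\lambda_0=\lambda_+$. The inequality $p_0\cdot v_0\neq0$ follows from the simplicity of this root.

**Condition (A2).** For $\lambda\ne-\beta$, put $p(\lambda)=\big(\lambda,1,\chi\lambda/(\lambda+\beta)\big)$. With $\xi=\varphi-r$, a direct computation gives

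$$p(\lambda)\cdot\big(\lambda(U-U_0)+N(U)\big)=\Gamma(\xi,\lambda),\tag{6.1}$$

where

$$\Gamma(\xi,\lambda)=\lambda^2\xi+\lambda\big(F'(r+\xi)-F'(r)\big)-S(r+\xi)-\frac{\chi\kappa\lambda}{\lambda+\beta}\,\xi .$$

Note that $\partial_\xi\Gamma=P_{r+\xi}(\lambda)$. Hence, at each root $\lambda\ne-\beta$ of the cubic, $p(\lambda)$ is a left null vector of $\lambda+N_0$. In particular, $p_0\cdot e_3\ne0$.

For $\lambda>0$, the zeros of $\lambda(U-U_0)+N(U)$ are exactly the points

$$U=U_0+\Big(\xi,\ \frac{S(r+\xi)}\lambda,\ \frac{\kappa\xi}{\lambda+\beta}\Big)\qquad\text{with }\Gamma(\xi,\lambda)=0.\tag{6.2}$$

By (2.1), for $\lambda\notin\{0,-\beta\}$ we have $\Gamma(\xi,\lambda)/\lambda\to+\infty$ as $r+\xi\to\sup D(F)$. So the analytic function $\Gamma(\cdot,\lambda)$ has isolated zeros. This proves (A2).

**Condition (A3).** The function $\hat\Gamma=(\lambda+\beta)\Gamma/\xi$ is a monic cubic in $\lambda$ whose coefficients are analytic in $\xi$. Its discriminant is nonzero at $\xi=0$. Let $\Xi$ be the set of all $\xi$ at which the discriminant vanishes, or at which $\Gamma(\xi,\lambda')=0$ for some $\lambda'\in\{\lambda_\circ,\lambda_-,\lambda_+\}\setminus\{-\beta\}$. This set is countable.

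Outside $\Xi$, the zero set of $\hat\Gamma$ is covered by countably many graphs of analytic functions $\lambda(\xi)$. On such a graph, $\partial_\xi\hat\Gamma$ vanishes only at critical points of $\lambda(\xi)$. By Sard's theorem, we can choose $\lambda_1\in(\lambda_-,\lambda_+)$ that is neither a critical value of these functions nor a root of $\hat\Gamma(\xi,\cdot)$ for any $\xi\in\Xi$.

The function $\Gamma(\cdot,\lambda_1)$ is negative just to the right of $0$ and eventually positive. Its first positive zero $\xi_1$ lies outside $\Xi$ and is simple, so $P_{r+\xi_1}(\lambda_1)>0$. Formula (6.2) thus gives a stable pair $(\lambda_1,U_1)$. For each root $\lambda'\ne-\beta$ of the cubic, (6.1) yields

$$(\lambda'-\lambda_1)\,p(\lambda')\cdot(U_1-U_0)=\Gamma(\xi_1,\lambda')\neq0 .$$

If $\kappa\ne0$, no root equals $-\beta$. Then $U_1-U_0$ has a nonzero component in each of the three eigenspaces of $N_0$, and $\mathcal W=\mathbb R^3$. If $\kappa=0$, the same argument with $\lambda_\pm$ gives $\mathcal W=\mathbb R^2\times\{0\}$. This space contains $v_0$, and $N$ maps $\mathcal O_1$ into it. So (A3) holds in both cases.

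**Condition (A4).** Put $\Phi_1(\varphi)=F''(\varphi)-F''(r)$ and $\Phi_2(\varphi)=h'(\varphi)-h'(r)$. Then

$$N'(U)=N_0+\big(\Phi_1(\varphi),-\Phi_2(\varphi),0\big)^Te_1^T .$$

The vector $v=\big(1,S'(r)/\lambda_0,\kappa/(\lambda_0+\beta)\big)$ is a multiple of $v_0$, and we compute

$$p(\lambda_0)\cdot[N'(U),N'(\tilde U)]v=\Phi_1(\varphi)\Phi_2(\tilde\varphi)-\Phi_1(\tilde\varphi)\Phi_2(\varphi).\tag{6.3}$$

By (2.1), $\Phi_1$ is unbounded and $\Phi_2$ is bounded. Since $h$ is not affine, $\Phi_2$ does not vanish identically. The two functions are therefore linearly independent, and (6.3) is nonzero somewhere. ∎

**Lemma 6.2.** *Conditions (R1)–(R3) imply (A1)–(A4) for system (2.5).*

*Proof.* Condition (A1) follows from (R1), because $f'(U_0)-\lambda D$ is stable for large $\lambda$.

By (R2), $p_0\cdot N''(U_0)(v_0,v_0)\ne0$. Hence the equation $\lambda(U-U_0)+N(U)=0$ has a nondegenerate transcritical bifurcation at $\lambda_0$, and (A2) holds. By exchange of stability [6], the nontrivial branch $U=U_0+\xi v_0+O(\xi^2)$ is stable for small $\xi$ of one sign. On this branch,

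$$(\lambda+N_0)(U-U_0)=-\tfrac12\xi^2N''(U_0)(v_0,v_0)+O(\xi^3).$$

Cyclic vectors form an open set, so this vector is cyclic for small $\xi\ne0$. Then so is $U-U_0$. Thus (A3) holds with $\mathcal W=\mathbb R^\ell$, and (A4) is (R3). ∎

**Two components.** Let $\ell=2$, and suppose that $U_0$ is Turing unstable. This means that $f'(U_0)$ is stable and $\det(f'(U_0)-\lambda D)<0$ for some $\lambda>0$. Then $G'(U_0)$ has two distinct positive eigenvalues. Condition (R1) holds at each of them, since the trace of $f'(U_0)-\lambda D$ is negative.

In coordinates $(x,y)$ along the two eigenvectors, write $G=(G^1,G^2)$. Up to a nonzero factor, the expression in (R3) is

$$G^1_y(U)\,G^2_x(\tilde U)-G^1_y(\tilde U)\,G^2_x(U).$$

So (R3) fails exactly when $G^1_y$ and $G^2_x$ are linearly dependent. A symmetric matrix $\Sigma$ for which $\Sigma G'(U_0)$ is symmetric must be diagonal in these coordinates. Linear dependence is therefore equivalent to $\Sigma G$ being a gradient for some symmetric $\Sigma\ne0$.

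## 7. From networks to domains

Fix a planar network, and let $\ell^2(\mathsf m)$ be the space of functions on its vertices with the norm $(\sum_i\mathsf m_i\xi_i^2)^{1/2}$.

**Lemma 7.1.** *There are disjoint open sets $D_i$ with $|D_i|=\mathsf m_i$ and, for large $\Lambda$, domains $\Omega_\Lambda\supset\bigcup_iD_i$ with $|\Omega_\Lambda\setminus\bigcup_iD_i|\to0$, such that the following holds. Let $A_\Lambda=-\Lambda\Delta$ on $\Omega_\Lambda$, with Neumann conditions, and let $\mathcal J\xi=\sum_i\xi_i1_{D_i}$. Then, with $C$ independent of $\Lambda$,*

$$\|e^{-t(1+A_\Lambda)}v\|_\infty\le Ct^{-5/8}\|v\|,\qquad\|v\|_\infty\le C\|(1+A_\Lambda)^{3/4}v\|,\tag{7.1}$$

*and, as $\Lambda\to\infty$,*

$$\big\|(1+A_\Lambda)^{-1}-\mathcal J(1+\mathsf A)^{-1}\mathcal J^*\big\|_{L^2\to L^2}\to0.\tag{7.2}$$

*Proof.* **Construction.** Draw the graph in the plane and mark a point on each edge. Thicken the half-edges at vertex $i$ to a connected Lipschitz chamber $D_i$. We arrange that the closures of different chambers meet only at marked points, and that the boundaries are smooth elsewhere. Near the marked point of an edge $e=\{i,j\}$, we require that

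$$D_i\cup D_j=\{x_2^2<x_1^2\}$$

in suitable Euclidean coordinates.

Dilate the picture until $|D_i|>\mathsf m_i$ for all $i$. Then remove finitely many disjoint closed discs from each chamber so that $|D_i|=\mathsf m_i$. Choose $\rho>0$ so small that the local description above holds in disjoint discs of radius $2\rho$ about the marked points.

Let $\psi\in C_c^\infty(-\rho/2,\rho/2)$ satisfy $0\le\psi\le1$ and $\psi=1$ near $0$. Open each contact to the neck

$$\{x_2^2<x_1^2+\delta_e^2\psi(x_1)\},\qquad\delta_e=\rho e^{-l_e},\qquad l_e=\frac{\pi\Lambda}{4\mathsf c_e}.$$

The result is a smooth connected set $\Omega_\Lambda$.

**Proof of (7.1).** These domains satisfy a uniform interior cone condition. Near a waist, at a point with $x_1,x_2\ge0$, one may use the directions $(1,-s)$ with $0\le s\le1$, and the other quadrants are symmetric. Away from the waists, the boundaries converge smoothly.

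The Sobolev constants depend only on the cone [1, Theorem 4.12]. Hence, for $\Lambda\ge1$,

$$\|v\|_{L^{10}}\le C\|v\|_{H^1}\le C\|(1+A_\Lambda)^{1/2}v\| .$$

For the generator of a symmetric Markov semigroup, a Sobolev inequality with exponent $2\nu/(\nu-2)$ implies the bound $Ct^{-\nu/4}$ from $L^2$ to $L^\infty$ [8, Theorem 2.4.2]. Taking $\nu=5/2$ gives the first estimate in (7.1). The second follows because $(1+A_\Lambda)^{-3/4}$ is a multiple of $\int_0^\infty t^{-1/4}e^{-t(1+A_\Lambda)}dt$, and the semigroup decays exponentially in $L^2$.

**Proof of (7.2).** Given $\xi\in\ell^2(\mathsf m)$, define a test function $\phi^\xi$ as follows. At distance more than $\rho$ from the marked points, let $\phi^\xi=\xi_i$ on $D_i$. Near the marked point of $e=\{i,j\}$, let

$$\phi^\xi(x)=\frac{\xi_i+\xi_j}2\pm\frac{\xi_i-\xi_j}{2l_e}\,\ln^+\frac{|x|}{\delta_e},$$

with the plus sign on the side of $D_i$. Then $\|\phi^\xi-\mathcal J\xi\|=o(1)|\xi|$.

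For $v\in H^1(\Omega_\Lambda)$, let $v^\pm(s)$ be the means of $v$ over the arcs $|x|=s$ in the two sectors $\{x_2^2<x_1^2\}$. The contribution of these sectors to $\int\nabla\phi^\xi\cdot\nabla v$ is

$$\frac{\pi(\xi_i-\xi_j)}{4l_e}\Big(v^+(\rho)-v^-(\rho)-v^+(\delta_e)+v^-(\delta_e)\Big).$$

By the trace and Poincaré inequalities on the fixed chambers, $v^+(\rho)$ and $v^-(\rho)$ differ from the chamber means $(\mathcal J^*v)_i$ and $(\mathcal J^*v)_j$ by at most $C\|\nabla v\|$. The same inequalities on $\{x_2^2<x_1^2+1,\ |x_1|<2\}$, scaled by $\delta_e$, give

$$|v^+(\delta_e)-v^-(\delta_e)|\le C\|\nabla v\|.$$

The part of the neck outside the sectors has angular width $O(\delta_e^2/s^2)$ at radius $s\ge\delta_e$. So $\nabla\phi^\xi$ has $L^2$ norm $O(|\xi|/l_e)$ there. By the choice of $l_e$, we conclude that

$$\Lambda\int_{\Omega_\Lambda}\nabla\phi^\xi\cdot\nabla v=(\mathsf A\mathcal J^*v,\xi)_{\ell^2(\mathsf m)}+O\big(|\xi|\,\|\nabla v\|\big).$$

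Now let $v=(1+A_\Lambda)^{-1}\omega$ with $\|\omega\|\le1$. Then $\|v\|\le1$ and $\|\nabla v\|\le\Lambda^{-1/2}$. Testing by $\phi^\xi$ gives $(1+\mathsf A)\mathcal J^*v=\mathcal J^*\omega+o(1)$. The Poincaré inequality on the chambers and the $L^{10}$ bound give $\|v-\mathcal J\mathcal J^*v\|=o(1)$. Both errors are uniform in $\omega$, which proves (7.2). ∎

**Proof of Theorems 2.2 and 2.3.** By Proposition 4.2, it suffices to carry fields that are arbitrarily close to a given $Y\in\mathcal Q$, on a given ball and in a given $C^k$ norm. In Theorems 2.2(i) and 2.3 we have $\hat b=0$. By Section 6, Proposition 5.3 applies. Take its network for a small $\varepsilon$, and the corresponding domains of Lemma 7.1.

System (5.1) on $\Omega=\Lambda^{-1/2}\Omega_\Lambda$ is equivalent to (5.1) on $\Omega_\Lambda$ with $A$ replaced by $A_\Lambda$. We work on $\Omega_\Lambda$, and choose first $\varepsilon$ small and then $\Lambda$ large.

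**Spectral splitting.** Let $\Pi$ be the spectral projection of $A_\Lambda$ for the interval $[0,\|\mathsf A\|+1]$. By (7.2), $\|\Pi-\mathcal J\mathcal J^*\|\to0$, and the lowest remaining eigenvalue $\lambda_\Lambda$ tends to infinity. For large $\Lambda$, the map $\mathcal J_\Lambda=\Pi\mathcal J$ is an isomorphism onto the range of $\Pi$, and

$$\|\mathcal J_\Lambda-\mathcal J\|\to0,\qquad\mathcal J_\Lambda^{-1}A_\Lambda\mathcal J_\Lambda\to\mathsf A .\tag{7.3}$$

We claim that the values of $v=\mathcal J_\Lambda\xi$ lie within $o(1)$ of the convex hull of the $\xi_i$, uniformly for bounded scalar or vector valued $\xi$. Extend $\mathcal J\xi$ by the value $\xi_1$ outside the chambers, and call the result $\hat v$. Then

$$v=e^{-tA_\Lambda}\hat v+e^{-tA_\Lambda}(v-\hat v)+(v-e^{-tA_\Lambda}v).$$

The first term takes values in the convex hull. By (7.1), the second tends to zero uniformly for fixed $t>0$, and the third is bounded by $Ct$. This proves the claim.

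**Reduction.** Write the unknown, which is $(\varphi,n)$ or $U$, as $\mathcal J_\Lambda x+y$ with $\Pi y=0$. Let $H_s$ be the space of high modes with the norm $\|(1+A_\Lambda)^s\cdot\|$. For the tumor system, take

$$\mathcal Y=H_{3/4}\times H_0,\qquad\mathcal Z=H_{-1}\times H_0,\qquad B=\operatorname{diag}(A_\Lambda^2,A_\Lambda).$$

The remaining terms of the equations are

$$\Big(-A_\Lambda\big(F'(\varphi)-\chi n\big)+S(\varphi),\ \ \kappa\varphi-\beta n+c_0+c_\sigma\sigma_u\Big).$$

For (2.5), take $\mathcal Y=H_{3/4}^\ell$, $\mathcal Z=H_0^\ell$ and $B=DA_\Lambda$, with the remaining term $f(U)$. In both cases the spectral theorem gives

$$\|e^{-tB}\|_{\mathcal Y\to\mathcal Y}\le e^{-c\lambda_\Lambda t},\qquad\|e^{-tB}\|_{\mathcal Z\to\mathcal Y}\le C(1+t^{-7/8})e^{-c\lambda_\Lambda t}.$$

Let $x$ range over a small neighborhood of $\overline{O_\varepsilon}$, and let $\|y\|_{\mathcal Y}$ be less than a small constant. By the claim and (7.1), the arguments of the nonlinearities stay in a fixed compact subset of $D(F)$ or $\mathcal O$. By (7.1) again, the low and high parts $\mathsf f,\mathsf g$ are bounded in every fixed $C^j$ norm, uniformly in $\Lambda$.

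By (7.3), $\mathcal J_\Lambda x-\mathcal Jx\to0$ in $L^2$, while $\mathcal J_\Lambda x$ is bounded in $L^\infty$. Consequently $\mathsf f(\cdot,0)$ differs by $o(1)$, in every fixed $C^j$ norm, from the network field with forcing

$$g^\Lambda=\mathcal J_\Lambda^{-1}\Pi g .$$

We now apply Lemma 4.1, with $k+1$ in place of $k$ and $\omega=c\lambda_\Lambda/2$. For large $\Lambda$, the partial differential equation carries a field that is $\delta_\varepsilon$-close in $C^{k+1}(O_\varepsilon)$ to this network field. All of this is uniform for $g$ in bounded subsets of $L^2$.

In Theorems 2.2(i) and 2.3, both $g$ and $\hat g$ vanish. So (5.4) holds, and these two statements follow from Proposition 5.3.

**Choice of the dose.** For Theorem 2.2(ii), set

$$u_1=-\frac{\varepsilon^2}{c_\sigma s_*}\,\mathcal J\,Q(\mathsf A)\hat g .$$

Since $\mathsf A$ stays bounded, $\|u_1\|_\infty\le C\varepsilon^2$, with $C$ independent of $\varepsilon$ and $\Lambda$. For small $\varepsilon$, this gives the required bound on $u_1$.

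Estimate (3.1) holds on $\Omega$ with a constant independent of the domain, and both of its sides scale in the same way under dilation. Together with (7.2), it gives, for the dose $u=u_0+\theta u_1$,

$$\|c_\sigma(\sigma_u-\sigma_*)-\varepsilon^2\theta\mathcal J\hat g\|_{L^2(\Omega_\Lambda)}\le C\varepsilon^4+o(1)\qquad\text{as }\Lambda\to\infty,$$

uniformly in $\theta$. The constant $C$ is independent of $\varepsilon$, because the total mass is bounded. All masses are at least $c\varepsilon$, so

$$\max_i|g_i^\Lambda-\varepsilon^2\theta\hat g_i|\le C\varepsilon^{7/2}+o(1).$$

Thus (5.4) holds if $\varepsilon$ is small and $\Lambda$ is large. Proposition 5.3 completes the proof. ∎

**Proof of Corollary 2.4.** (i) If $h$ is affine, then (2.4) shows that Theorem 2.1 applies, and there are no nonstationary periodic solutions.

Otherwise, apply Theorem 2.2(i) to a field with any given number of hyperbolic attracting cycles. For the last assertion, apply it to a suspension of the solenoid attractor, embedded in some $\mathbb R^d$ and extended by a normal contraction. Hyperbolic attractors persist under $C^1$-small perturbations up to orbit equivalence, and positivity of the entropy persists with them [15]. Orbits on the resulting attractors are regular by parabolic smoothing. Together with $(a_*,\sigma_*)$, they solve (1.1)–(1.4).

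(ii) Let $D=\operatorname{diag}(d_1,d_2)$ and $b=(1/d_1,-1/d_2)$. Then $G(U)-U_1^2U_2\,b$ is affine. The vector $b$ is not an eigenvector of $G'(U_0)$. If it were, then $(d_1,d_2)$ would be a left eigenvector. But $(d_1,d_2)G'(U_0)=-(k_1,k_2)$ with $k_1\ge0$, whereas both eigenvalues are positive. Thus $b$ is cyclic.

For an eigenvector $v=(v_1,v_2)$ of $G'(U_0)$, we have

$$G''(U_0)(v,v)=2v_1\big(U_{0,2}v_1+2U_{0,1}v_2\big)\,b .$$

Here $v_1\ne0$, since a triangular matrix $f'(U_0)$ admits no Turing instability. The factor in parentheses cannot vanish for two independent eigenvectors. So (R2) holds for at least one of the two eigenvalues.

In the eigenvector coordinates of Section 6, $G^1_y$ and $G^2_x$ are, up to additive constants, nonzero multiples of the derivatives of $U_1^2U_2$ along the two eigenvectors. They are linearly independent because the Hessian of $U_1^2U_2$ at $U_0$ is invertible. Hence (R3) holds, and Theorem 2.3 applies. ∎
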